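# An extragradient-like method with nearly optimal R-linear rate for pseudomonotone variational inequalities under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Lipschitz pseudomonotone variational inequalities in $R^n$ that satisfy a local error bound, and we measure cost by the number $N$ of evaluations of the mapping. We give a parameter-free extragradient-like method, which also computes centroids, whose iterates converge with asymptotic error $O(e^{-N/\chi})$, where $\chi=\min\{10(d+1),360\kappa^2\}$. Here $\kappa$ is the condition number and $d$ is the dimension of the critical cone at the limit. In the worst case, for $d\ge1$ and $\kappa\ge144$, no deterministic or randomized method can reduce $\chi$ by more than a factor $O(\log^2\kappa)$. If $\kappa\ge40\sqrt d\log_2(12d)$, none can reduce it by more than an absolute constant factor. The same method remains R-linearly convergent under Hölder continuity and a Hölderian error bound, and hence on every solvable continuous pseudomonotone problem with semialgebraic data.

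**MSC:** 90C33; 65K15; 90C60

**Keywords:** variational inequality problem; extragradient-like method; R-linear convergence; critical cone; lower complexity bound

## 1 Introduction

Let $K\subset R^n$ be nonempty, closed and convex, and let $F:K\to R^n$ be continuous. The variational inequality problem $\mathrm{VI}(F,K)$ asks for $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in K.\tag{1.1}$$

Write $K^*$ for the solution set, $P_K$ for the Euclidean projection onto $K$, and $r(x)=\|x-P_K[x-F(x)]\|$ for the residual. Linear convergence is usually studied under the following conditions:

- **(a)** $F$ is pseudomonotone on $K$, and $K^*\ne\emptyset$;
- **(b)** $F$ is $L$-Lipschitz on $K$;
- **(c)** for some $\tau\ge1$ and $\delta>0$, $\operatorname{dist}(x,K^*)\le\tau r(x)$ whenever $x\in K$ and $r(x)\le\delta$.

Put $\kappa=\tau\max\{1,L\}$. We ask how small $\chi$ can be if the error after $N$ evaluations of $F$ is to be $O(e^{-N/\chi})$.

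The extragradient method is due to Korpelevich (see [2]), and projection-contraction variants were given by He, Solodov-Tseng and Sun (see [3–5]). The classical error bound analysis of such methods (see [4, 6]) yields $\chi=O(\kappa^2)$. Error bounds also give linear rates for more recent adaptive methods (see [7, 8]). For monotone $F$, restarting an anchored method (see [9, 10]) yields $\chi=O(\kappa)$. Huang, Ma and Liu (see [1]) proposed a new search direction, proved global convergence under (a), and stated in their Theorem 3.2 that their method converges R-linearly under (a)–(c). However, the contraction factor in their proof tends to 1, and Example 4.1 below shows that their method can converge sublinearly.

Cutting planes give bounds of another kind. Anagnostides, Farina, Sandholm and Zhang (see [11]) put extragradient cuts into the ellipsoid method. On compact sets, under the Minty condition, they find an $\varepsilon$-solution in time polynomial in $n$ and $\log(1/\varepsilon)$. Soleymani, Farina and Jaillet (see [12]) need $O(n\log(n/\varepsilon))$ resolvent calls when the other data are fixed. These bounds involve the ambient dimension, and they concern one approximate solution rather than a convergent sequence. As for lower bounds, Guille-Escuret *et al.* (see [13]) showed that a squared condition number is unavoidable under a restricted secant inequality. Their bound covers fewer than $n$ steps, and their mappings need not be pseudomonotone or Lipschitz.

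In this paper we construct one method, which needs no problem constants, and prove the following.

1. Under (a), its iterates converge to a solution $x^\infty$ (Theorem 3.1).
2. Under (a)–(c), they converge R-linearly with
$$\chi=\min\{10(d+1),\,360\kappa^2\},\tag{1.2}$$
where $d\le n$ is the dimension of the critical cone at $x^\infty$ (Theorem 3.2). The first term does not involve $n$, $L$ or $\tau$. Neither regularity of $K$ nor uniqueness of the solution is assumed.
3. R-linear convergence persists when (b) and (c) are weakened to Hölder conditions, which semialgebraic data always satisfy (Theorem 3.3 and Corollary 3.1).
4. For $d\ge1$ and $\kappa\ge144$, every method, even a randomized one, has $\chi=\Omega(\min\{d,\kappa^2/\log^2\kappa\})$ on some problem satisfying (a)–(c) (Theorem 4.1 and Corollary 4.1).

The rates are asymptotic, and only evaluations of $F$ are counted.

Several tools are borrowed. The cut is that of [3–5], and the use of extragradient cuts in a volume argument comes from [11]. The centroid method and the cyclic subdivision of a box in lower bounds are classical (see [14]). Volumes and centroids of sets enlarged by a ball were used in contextual search (see [15, 16]), and $\ell_p$-smoothing with logarithmic $p$ appears in [17]. The new parts are the localization that yields convergent iterates with a rate governed by the critical cone, and a Lipschitz pseudomonotone mapping that is hard at every scale in a fixed dimension.

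Section 2 contains the preliminaries and the algorithm, and Section 3 its analysis. Section 4 gives the worst-case examples, and Section 5 concludes.

## 2 Preliminaries and algorithm

Throughout, $B$ is the closed Euclidean unit ball.

**Definition 2.1** $F$ is pseudomonotone on $K$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in K$.

In particular, (a) implies

$$\langle F(x),x-x^*\rangle\ge0,\quad\forall x\in K,\ x^*\in K^*.\tag{2.1}$$

**Definition 2.2** For $x^*\in K^*$, let $T_K(x^*)$ be the closure of $\bigcup_{t>0}t(K-x^*)$. The critical cone at $x^*$ is
$$\mathcal C(x^*)=\{h\in T_K(x^*):\langle F(x^*),h\rangle=0\}.$$
Its dimension is that of its linear span.

For example, if $K=R^n_+$, this dimension is the number of indices $i$ with $F_i(x^*)=0$.

**Lemma 2.1** (see [1], Lemmas 2.1, 2.2 and 2.4) *The function $r$ is continuous on $K$ and vanishes exactly on $K^*$. If $x\in K$, $0<\alpha\le1$ and $\bar x=P_K[x-\alpha F(x)]$, then*
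$$\alpha r(x)\le\|x-\bar x\|\le\alpha\|F(x)\|.$$

**Lemma 2.2** (Grünbaum, see [18]) *If a closed half-space $H$ does not contain the centroid of a convex body $D$, then $\operatorname{vol}(D\cap H)\le(1-1/e)\operatorname{vol}(D)$.*

**Lemma 2.3** *Assume* (a). *Let $x\in K\setminus K^*$, $0<\alpha\le1$ and $\bar x=P_K[x-\alpha F(x)]$ satisfy*

$$\alpha\|F(x)-F(\bar x)\|\le\tfrac12\|x-\bar x\|.\tag{2.2}$$

*Put $g=x-\bar x-\alpha(F(x)-F(\bar x))$ and $H(x)=\{w:\langle g,w-\bar x\rangle\le0\}$. Then $K^*\subset H(x)$ and $\operatorname{dist}(x,H(x))\ge\frac{\sqrt3}2\alpha r(x)$.*

*Proof* For $x^*\in K^*$, the projection inequality gives $\langle x-\alpha F(x)-\bar x,x^*-\bar x\rangle\le0$, and (2.1) gives $\langle\alpha F(\bar x),x^*-\bar x\rangle\le0$. Adding these shows that $x^*\in H(x)$.

With $h=x-\bar x\ne0$, condition (2.2) reads $\|g-h\|\le\|h\|/2$. Hence $g\ne0$ and
$$2\langle g,h\rangle\ge\|g\|^2+\tfrac34\|h\|^2\ge\sqrt3\,\|g\|\|h\|.$$
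Since $\operatorname{dist}(x,H(x))=\langle g,h\rangle/\|g\|$, Lemma 2.1 finishes the proof. □

The method keeps a set $Q$ containing $K^*$, an extragradient point $u$ and a central point $y$. The variables $\alpha$ and $\lambda$ play the roles of $1/L$ and $\tau$.

**Algorithm 2.1** (A centered extragradient-like method)

**Step 0** (Initialization) Choose $x^0\in K$. Set $\alpha=\lambda=1$ and $k=0$.

**Step 1** (Start of phase $k$) Let $\hat x^k=P_K[x^k-F(x^k)]$ and $r_k=r(x^k)$. If $r_k=0$, stop. Otherwise set $\alpha_k=\alpha$, $\lambda_k=\lambda$, $u=x^k$ and
$$M_k=(24\lambda_k/\alpha_k)^n,\qquad\varepsilon_k=r_k/M_k,\qquad Q=\{w\in K:\langle F(\hat x^k),w-\hat x^k\rangle\le0\}.$$

**Step 2** (The centering step) While $\operatorname{dist}(x^k,Q)>\lambda r_k$, double $\lambda$. Then set
$$A=Q\cap(x^k+2\lambda r_kB),\qquad\eta=\alpha\varepsilon_k/4.$$
If $2\lambda r_k\le(k+1)^{-2}$, let $z$ be the centroid of $A+\eta B$ and set $y=P_A[z]$. Otherwise set $y=u$.

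**Step 3** (The test) If $u$ or $y$ has residual at most $\varepsilon_k$, take such a point as $x^{k+1}$, increase $k$ by one and go to Step 1.

**Step 4** (The predictor step) While (2.2) fails for $x=u$ or for $x=y$, halve $\alpha$.

**Step 5** (The corrector step) Replace $Q$ by $Q\cap H(u)\cap H(y)$, and then replace $u$ by $P_Q[u]$. Go to Step 2.

**Remark 2.1** Each visit to Step 2 begins a *pass*, which is *complete* if it reaches Step 5. Let phase $k$ have $J_k$ passes, $a_k$ halvings of $\alpha$ and $b_k$ doublings of $\lambda$. Its last pass skips Step 4, so the phase uses at most $4J_k+2a_k$ evaluations of $F$, including $F(\hat x^k)$.

**Remark 2.2** Let $N_k$ be the number of evaluations in phases $0,\dots,k-1$. The approximation available after $N$ evaluations is $x(N)=x^k$ for $N_k\le N<N_{k+1}$. If the algorithm stops, it has found a solution, so in Section 3 we assume that it does not stop.

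## 3 Convergence analysis

Below, $C$ denotes positive constants that may depend on the problem and on $x^0$, but not on $k$ or $N$. A superscript $+$ marks a value in the next pass.

**Lemma 3.1** *Assume* (a). *Then $K^*\subset Q$ at all times, and every complete pass satisfies*

$$\|u^+-x^*\|^2\le\|u-x^*\|^2-\tfrac34\alpha^2r(u)^2,\quad\forall x^*\in K^*,\tag{3.1}$$

*with $\alpha$ as accepted in Step* 4. *If phase $k$ ends, then $r_{k+1}\le\varepsilon_k\le r_k/24$ and*

$$\lambda_{k+1}\le\max\{\lambda_k,\ 2\operatorname{dist}(x^k,K^*)/r_k\},\tag{3.2}$$

$$\|x^{k+1}-x^k\|\le2\max\{\operatorname{dist}(x^k,K^*),\ \lambda_{k+1}r_k\}.\tag{3.3}$$

*Proof* The inclusion follows from (2.1) and Lemma 2.3. Consequently $\|u^+-x^*\|^2\le\|u-x^*\|^2-\|u^+-u\|^2$. As $u^+\in H(u)$, Lemma 2.3 gives (3.1). The bound on $r_{k+1}$ follows from Step 3 and $M_k\ge24$.

A doubling occurs only when $\lambda r_k<\operatorname{dist}(x^k,Q)\le\operatorname{dist}(x^k,K^*)$, which gives (3.2). Applying (3.1) with a solution nearest to $x^k$ shows that $\|u-x^k\|\le2\operatorname{dist}(x^k,K^*)$ throughout the phase. Since $y=u$ or $y\in A$, (3.3) follows. □

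**Theorem 3.1** *Assume that $F$ is continuous and* (a) *holds. Then every phase of Algorithm* 2.1 *is finite, and $\{x^k\}$ converges to a point $x^\infty\in K^*$.*

*Proof* Let $x^*\in K^*$. By (3.1) and the condition in Step 2, every point $x\in\{u,y\}$ of phase $k$ satisfies

$$\|x-x^*\|\le\|x^k-x^*\|+(k+1)^{-2}.\tag{3.4}$$

So all these points lie within $\|x^0-x^*\|+2$ of $x^*$, and $\|F\|\le\Gamma$ on them for some $\Gamma$. By Lemma 2.1, they and all their trial predictors $\bar x$ lie in one compact set $S\subset K$.

In Step 4 both points have residual larger than $\varepsilon_k$. If (2.2) fails there, Lemma 2.1 gives

$$\|F(x)-F(\bar x)\|>\varepsilon_k/2,\qquad\|x-\bar x\|\le\alpha\Gamma.\tag{3.5}$$

Since $F$ is uniformly continuous on $S$, $\alpha$ stays bounded away from zero during phase $k$. Thus Step 4 terminates, and by (3.1) each complete pass of the phase lowers $\|u-x^*\|^2$ by at least a fixed positive amount. Hence the phase is finite.

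As $r_k\to0$, the bounded sequence $\{x^k\}$ has a cluster point $x^\infty\in K^*$. By (3.4),
$$\|x^j-x^\infty\|\le\|x^k-x^\infty\|+\sum_{i\ge k}(i+1)^{-2},\quad j\ge k,$$
so the whole sequence converges to $x^\infty$. □

The rate estimates need two more lemmas. Put $c_0=-\ln(1-1/e)$, so that $1/c_0<2.181$.

**Lemma 3.2** *Assume* (a) *and $2\lambda_{k+1}r_k\le(k+1)^{-2}$. Let $V_k'$ and $V_k''$ be the volumes of $A+\eta B$ in the first and last passes of phase $k$. Then*

$$J_k\le1+a_k+\frac{\ln(V_k'/V_k'')+nb_k\ln8}{c_0}.\tag{3.6}$$

*Proof* By assumption, every pass of the phase uses the centroid. Consider a complete pass and let $V=\operatorname{vol}(A+\eta B)$. We have $\eta^+\le\eta$ and $\lambda^+=2^j\lambda$ for some integer $j\ge0$.

If $j=0$, then $A^+\subset A\cap H(y)$, so $V^+\le V$. Suppose that, in addition, $\alpha$ is not halved. Then $\operatorname{dist}(y,H(y))>2\eta$ by Lemma 2.3, while $\|z-y\|\le\eta$ because $z\in A+\eta B$. So $z$ lies outside the half-space $H(y)+\eta B$, which contains $A^++\eta B$. Lemma 2.2 gives $V^+\le e^{-c_0}V$.

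If $j\ge1$, choose $q\in Q$ with $\|q-x^k\|\le\lambda r_k$. Every $w\in A^+$ belongs to $Q$ and satisfies
$$\|w-q\|\le(2^{j+1}+1)\lambda r_k\le5^j\lambda r_k.$$
Therefore $q+5^{-j}(w-q)\in A$, and so $A^++\eta^+B\subset q+5^j(A+\eta B-q)$. Since $5/8<1-1/e$, we get $V^+\le5^{jn}V\le e^{-c_0}8^{jn}V$.

At most $a_k$ of the $J_k-1$ complete passes contain a halving. Multiplying the estimates gives $V_k''\le e^{-c_0(J_k-1-a_k)}8^{nb_k}V_k'$, which is (3.6). □

**Lemma 3.3** *Assume* (a). *Suppose that $\{\lambda_k\}$ is bounded and $\|x^k-x^\infty\|\le Cr_k$. Let $A_k$ be the set $A$ in the first pass of phase $k$. Then*
$$\max_{w\in A_k}\operatorname{dist}\bigl(w-x^\infty,\mathcal C(x^\infty)\bigr)=o(r_k).$$

*Proof* Let $w^k$ attain the maximum. The sequences $h^k=(w^k-x^\infty)/r_k$ and $\hat h^k=(\hat x^k-x^\infty)/r_k$ are bounded. It suffices to show that $h\in\mathcal C(x^\infty)$ for every cluster point $(h,\hat h)$ of $(h^k,\hat h^k)$.

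Clearly $h\in T_K(x^\infty)$, so $\langle F(x^\infty),h\rangle\ge0$. The definition of $Q$ in Step 1 gives $\langle F(\hat x^k),h^k-\hat h^k\rangle\le0$. The projection inequality for $\hat x^k$, tested at $x^\infty$, gives
$$\langle F(x^k),\hat h^k\rangle\le\langle x^k-\hat x^k,\hat h^k\rangle\le r_k\|\hat h^k\|.$$
In the limit, $\langle F(x^\infty),h\rangle\le\langle F(x^\infty),\hat h\rangle\le0$. Hence $h\in\mathcal C(x^\infty)$. □

We can now prove the main convergence result.

**Theorem 3.2** *Assume* (a), (b) *and* (c). *Let $x^\infty$ be the limit of Algorithm* 2.1 *and let $d=\dim\mathcal C(x^\infty)$. Then there is a constant $C$, depending on the problem and on $x^0$, such that for all $N$,*

$$\|x(N)-x^\infty\|\le C\exp\left(-\frac N{\min\{10(d+1),\,360\kappa^2\}}\right).$$

*Proof* Condition (2.2) can fail only if $\alpha L>1/2$. Hence $\alpha\ge1/(4\max\{1,L\})$ at all times, that is, $\tau/\alpha\le4\kappa$. For large $k$ we have $r_k\le\delta$ and $\operatorname{dist}(x^k,K^*)\le\tau r_k$, so $\{\lambda_k\}$ is bounded by (3.2).

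Thus, for large $k$, we have $a_k=b_k=0$, and the values $\alpha$, $\lambda$ and $M=M_k\ge24$ no longer change. Since $r_k\le24^{-k}r_0$, Lemma 3.2 applies for large $k$. Summing (3.3) gives

$$\|x^k-x^\infty\|\le Cr_k.\tag{3.7}$$

We bound $J_k$ for large $k$ in two ways.

*First bound.* Let $E$ be the span of $\mathcal C(x^\infty)$. The number $\eta=\alpha r_k/(4M)$ is a fixed multiple of $r_k$, so Lemma 3.3 gives $A_k\subset x^\infty+E+\eta B$ for large $k$. The projection of $A_k+\eta B$ onto $E^\perp$ therefore lies in a ball of radius $2\eta$. Its projection onto $E$ lies in a ball of radius $3\lambda r_k$. On the other hand, the last body $A+\eta B$ contains a translate of the product of the balls of radius $\eta/2$ in $E$ and $E^\perp$. Hence
$$\frac{V_k'}{V_k''}\le\left(\frac{6\lambda r_k}\eta\right)^d4^{n-d}=M^d\left(\frac{24\lambda}\alpha\right)^d4^{n-d}\le M^{d+1}.$$
Since $1/\ln24+1/c_0<2.5$, (3.6) yields

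$$J_k\le2.5(d+1)\ln M.\tag{3.8}$$

*Second bound.* By (3.1), $\operatorname{dist}(u,K^*)\le\tau r_k\le\tau\delta$ throughout the phase. So $\operatorname{dist}(u,K^*)\le\tau r(u)$, whether or not $r(u)\le\delta$. Put
$$W=\operatorname{dist}(u,K^*)^2+\tau^2\varepsilon_k^2.$$
In a complete pass $r(u)>\varepsilon_k$, so $W\le2\tau^2r(u)^2$. Then (3.1) gives
$$W^+\le\left(1-\frac{3\alpha^2}{8\tau^2}\right)W\le\left(1-\frac3{128\kappa^2}\right)W.$$
Initially $W\le(M^2+1)\tau^2\varepsilon_k^2$, and always $W\ge\tau^2\varepsilon_k^2$. Therefore

$$J_k\le1+\tfrac{128}3\kappa^2\ln(M^2+1)\le90\kappa^2\ln M.\tag{3.9}$$

Let $\chi$ be as in (1.2). By (3.8), (3.9) and Remark 2.1, each phase from some index $k_0$ on uses at most $\chi\ln M$ evaluations. It also divides the residual by at least $M$. If $k\ge k_0$ and $N_k\le N<N_{k+1}$, then
$$N\le N_{k_0}+(k+1-k_0)\chi\ln M,\qquad r_k\le M^{-(k-k_0)}r_{k_0}.$$
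Thus $r_k\le Ce^{-N/\chi}$, and (3.7) completes the proof. □

R-linear convergence itself needs much less than (b) and (c).

**Theorem 3.3** *Assume* (a). *Suppose that for each compact $S\subset K$ there are $L,\tau>0$ and $\nu,\gamma\in(0,1]$ such that*
$$\|F(x)-F(x')\|\le L\|x-x'\|^\nu,\qquad\operatorname{dist}(x,K^*)\le\tau r(x)^\gamma,\quad\forall x,x'\in S.$$
*Then Algorithm* 2.1 *satisfies $\|x(N)-x^\infty\|\le Cq^N$ for some $C>0$ and $q\in(0,1)$.*

*Proof* Take $S$ from the proof of Theorem 3.1. The sequences $\{r_k\}$ and $\{\varepsilon_k\}$ decrease, so (3.2) and (3.5) give

$$\lambda_{k+1}\le Cr_k^{\gamma-1},\qquad1/\alpha_{k+1}\le C\varepsilon_k^{-1/\nu}.\tag{3.10}$$

In particular, Lemma 3.2 applies to all but finitely many phases. Summing (3.3) gives $\|x^k-x^\infty\|\le Cr_k^\gamma$.

Let $k$ be large and put $\ell_k=\ln(1/r_k)\ge1$. Since $r_{k-1}\ge\varepsilon_{k-1}\ge r_k$, (3.10) gives $\ln M_k\le C\ell_k$. Then $\ln(1/\varepsilon_k)\le C\ell_k$, and a second use of (3.10) gives $\ln M_{k+1}\le C\ell_k$.

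In phase $i$, the first body $A+\eta B$ lies in a ball of radius $3\lambda_{i+1}r_i$, and the last one contains a ball of radius $\alpha_{i+1}\varepsilon_i/4$. Hence $V_i'/V_i''\le M_i^nM_{i+1}$. Also $2^{a_i+b_i}\le M_{i+1}$. By (3.6) and Remark 2.1, phase $i$ uses at most $C(\ln M_i+\ln M_{i+1})$ evaluations. Since $\prod_{i<k}M_i\le r_0/r_k$,
$$N_{k+1}\le C\sum_{i\le k+1}\ln M_i\le C\ell_k.$$
For $N_k\le N<N_{k+1}$ this gives $r_k\le e^{-N/C}$, and the claim follows. □

**Corollary 3.1** *If* (a) *holds, $K$ is semialgebraic, and $F$ is continuous and semialgebraic, then $x(N)$ converges R-linearly to a solution.*

*Proof* We use the Łojasiewicz inequality (see [19], Corollary 2.6.7). It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\gamma$ for some $\gamma\in(0,1]$. Let $S$ be the intersection of $K$ with a closed ball. Apply the inequality to $r$ and $\operatorname{dist}(\cdot,K^*)$ on $S$, and to $\|x-x'\|$ and $\|F(x)-F(x')\|$ on $S\times S$. The hypotheses of Theorem 3.3 follow. □

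## 4 Worst-case examples

The first example shows that the method of [1] has to be changed to obtain a linear rate. The second limits what any method can achieve.

**Example 4.1** The method of [1] has parameters $l,\mu\in(0,1)$ and $\theta\in(0,1]$. At $x$ it takes the largest $\alpha\in\{1,l,l^2,\dots\}$ for which $\bar x=P_K[x-\alpha F(x)]$ satisfies $\alpha\|F(x)-F(\bar x)\|\le\mu\|x-\bar x\|$. It then moves to
$$P_K\left[x-\theta(1-\mu)\frac{\|x-\bar x\|^2}{\|h\|^2}h\right],\qquad h=\alpha\bigl[(1-\theta)F(x)+\theta F(\bar x)\bigr].$$

Let $K=R\times[0,\infty)$ and $F(x)=(x_1,x_2+1)$. Then $F$ is strongly monotone and 1-Lipschitz, $K^*=\{0\}$ and $r(x)=\|x\|$, so (a)–(c) hold. At $x=(t,0)$ with $t>0$, the step $\alpha$ is the largest power of $l$ not exceeding $\mu$. Moreover $\bar x=((1-\alpha)t,0)$ and $h=\alpha((1-\theta\alpha)t,1)$. Starting from $(1,0)$, the iterates are therefore $(t_k,0)$, where
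$$t_{k+1}=t_k-\frac{ct_k^3}{1+(1-\theta\alpha)^2t_k^2},\qquad c=\theta(1-\mu)\alpha(1-\theta\alpha)\in(0,1).$$
Thus $t_k\downarrow0$ and $t_{k+1}^{-2}-t_k^{-2}\to2c$, so $t_k\sim(2ck)^{-1/2}$. The convergence is sublinear for every choice of the parameters.

**Example 4.2** Fix an integer $m\ge1$ and a sequence of signs $\sigma=(\sigma_1,\sigma_2,\dots)$. Put $p=\log_2(12m)$ and $s_i=3^{-i/m}$ for $i\ge0$.

Define nested boxes in $R^m$, starting from $D_0=\prod_{j=1}^m[0,9s_j]$. The side of $D_{i-1}$ with index $j\equiv i\pmod m$ has length $9s_i$. To obtain $D_i$, replace this side by its left third if $\sigma_i=-1$, and by its right third if $\sigma_i=1$. The new length is $3s_i=9s_{i+m}$, as the induction requires. The two candidates for $D_i$ are at distance $3s_i$ from each other. The boxes shrink to a point $x_\sigma$.

Set $D(s_i)=D_i$, and interpolate the moving endpoint linearly on each interval $[s_i,s_{i-1}]$. Set $D(s)=D_0$ for $s\ge1$, and $D(0)=\{x_\sigma\}$. Then $D(s)$ grows continuously with $s$, and its sides have length at most $9s$. On $[s_i,s_{i-1}]$ only one endpoint moves, with speed $6/(3^{1/m}-1)\le6m$.

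Let $v(x,s)=x-P_{D(s)}[x]$. Projection onto a box acts coordinatewise, so $\|v(x,s)\|_p$ is the $\ell_p$-distance from $x$ to $D(s)$. It is continuous and nonincreasing in $s$. Hence there is a unique $s(x)\ge0$ with

$$\|v(x,s(x))\|_p=s(x).\tag{4.1}$$

The function $s(\cdot)$ vanishes only at $x_\sigma$. It is 1-Lipschitz, because $s(y)\ge s(x)$ implies $s(y)\le\|v(y,s(x))\|_p\le s(x)+\|y-x\|$.

Let $\varphi(v)=(|v_j|^{p-2}v_j)_{j=1}^m$. Put $F_\sigma(x_\sigma)=0$, and for $x\ne x_\sigma$ define
$$\xi(x)=\frac{v(x,s(x))}{s(x)},\qquad g(x)=\varphi(\xi(x)),\qquad F_\sigma(x)=\frac{s(x)}{4p}\,\frac{g(x)}{\|g(x)\|}.$$

**Lemma 4.1** *$F_\sigma$ is pseudomonotone and* 1-*Lipschitz on $R^m$, and*
$$\|x-x_\sigma\|\le40p\sqrt m\,\|F_\sigma(x)\|,\quad\forall x\in R^m.$$

*Proof* *Error bound.* Since $x_\sigma\in D(s(x))$, we have $\|x-x_\sigma\|_\infty\le s(x)+9s(x)=40p\|F_\sigma(x)\|$.

*Pseudomonotonicity.* Let $x\ne x_\sigma$ and $s(y)\le s(x)$. The vector $g(x)$ has the same sign pattern as $v(x,s(x))$, so it is an outer normal to the box $D(s(x))$ at the projection of $x$. This box contains $y-v(y,s(y))$. Also $\|g(x)\|_{p/(p-1)}=1$. Hölder's inequality gives

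$$\langle g(x),y-x\rangle\le\langle g(x),v(y,s(y))-v(x,s(x))\rangle\le s(y)-s(x).\tag{4.2}$$

Now let $x,y$ be any points with $\langle F_\sigma(x),y-x\rangle\ge0$. Then $s(y)\ge s(x)$, trivially if $x=x_\sigma$ and by (4.2) otherwise. If $y\ne x_\sigma$, then (4.2) with $x$ and $y$ exchanged gives $\langle F_\sigma(y),y-x\rangle\ge0$. If $y=x_\sigma$, this inequality is trivial.

*Lipschitz continuity.* Let $x(t)$ run at unit speed along a closed segment that avoids $x_\sigma$. The functions $s(t)=s(x(t))$, $v(t)=v(x(t),s(t))$ and $F_\sigma(x(t))$ are Lipschitz in $t$. Fix $t$ at which $s$ and $v$ are differentiable, and write
$$v(t+h)-v(t)=\bigl[v(t+h)-v(x(t),s(t+h))\bigr]+\bigl[v(x(t),s(t+h))-v(t)\bigr].$$
The first bracket has norm at most $|h|$. For small $h$, the second has at most one nonzero coordinate, of modulus at most $6m|s(t+h)-s(t)|$. Enlarging the box moves that coordinate of $v$ toward zero without crossing it. Dividing by $h$ and passing to a subsequence, we obtain
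$$v'=a-\beta s'\omega e_j,\qquad\|a\|\le1,\quad0\le\beta\le6m,$$
for some coordinate vector $e_j$ and some sign $\omega$ with $\omega v_j=|v_j|$.

Differentiating (4.1) gives $s'=\langle g,v'\rangle=\langle g,a\rangle-\beta s'|\xi_j|^{p-1}$. Hence
$$|s'|\le\frac{\|g\|}{1+\beta|\xi_j|^{p-1}}.$$
The derivative of $g/\|g\|=\varphi(v)/\|\varphi(v)\|$ has norm at most
$$\frac{\|\varphi(v)'\|}{\|\varphi(v)\|}\le\frac{p-1}{s\|g\|}\left(\|\xi\|_\infty^{p-2}+\beta|s'||\xi_j|^{p-2}\right).$$
Together with $|s'|\le1$, these estimates yield
$$4p\left\|\frac{d}{dt}F_\sigma(x(t))\right\|\le1+(p-1)\left[\frac{\|\xi\|_\infty^{p-2}}{\|g\|}+\frac{\beta|\xi_j|^{p-2}}{1+\beta|\xi_j|^{p-1}}\right].$$

The first fraction is at most $1/\|\xi\|_\infty\le m^{1/p}\le2$, because $\|\xi\|_p=1$. The second is at most $1/|\xi_j|\le2$ if $|\xi_j|\ge1/2$, and at most $6m2^{2-p}=2$ otherwise. So the right side is at most $4p$, and $F_\sigma$ is 1-Lipschitz on the segment. For segments through $x_\sigma$, use $\|F_\sigma(x)\|\le s(x)\le\|x-x_\sigma\|$. □

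By a *method* we mean any rule that chooses evaluation points $y^1,y^2,\dots$, where $y^N$ is a measurable function of a random seed and of $F(y^1),\dots,F(y^{N-1})$. It may know $K$, $L$ and $\tau$, and its other computations are unrestricted.

**Theorem 4.1** *Let $m\ge1$. For every method there is a problem $\mathrm{VI}(F,R^m)$, with a unique solution $x^*$, that satisfies* (a)–(c) *with $L=1$ and $\tau=40\sqrt m\log_2(12m)$, and on which, almost surely,*
$$\liminf_{N\to\infty}\|y^N-x^*\|^{1/N}\ge9^{-1/m}.$$

*Proof* By Lemma 4.1, every $F_\sigma$ has the required properties. Call an index $i$ *decisive* for a point $y$ if the $\ell_p$-distance from $y$ to $D_i$ exceeds $s_i$, or equivalently if $s(y)>s_i$. This depends only on $y$ and $\sigma_1,\dots,\sigma_i$. If $i$ is decisive, these signs determine $F_\sigma$ near $y$, and $\|y-x_\sigma\|>s_i$. Given $y$ and $\sigma_1,\dots,\sigma_{i-1}$, at least one value of $\sigma_i$ makes $i$ decisive, because the two candidates for $D_i$ are $3s_i$ apart.

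Let the signs be uniform and independent of each other and of the seed, and reveal them one at a time. Put $T_0=0$, and let $T_N$ be the first index $i>T_{N-1}$ that is decisive for $y^N$. We say that $y^N$ is *examined* at the indices $T_{N-1}<i\le T_N$. By induction, the point examined at index $i$ is determined by the seed and $\sigma_1,\dots,\sigma_{i-1}$, since these determine all earlier answers.

Let $\zeta_i$ be a value of $\sigma_i$ that makes $i$ decisive for this point, with $\zeta_i=1$ if both values do. Then $\zeta_i$ is determined before $\sigma_i$ is revealed, so the products $\sigma_i\zeta_i$ are independent uniform signs. Every $i$ with $\sigma_i\zeta_i=1$ is one of the $T_N$. By the strong law of large numbers, almost surely all $T_N$ are finite and $\limsup T_N/N\le2$.

Since $\|y^N-x_\sigma\|>3^{-T_N/m}$, the asserted inequality holds for almost every pair of $\sigma$ and seed. By Fubini's theorem, it holds for some fixed $\sigma$ and almost every seed. □

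For $1\le d\le n$, consider all problems in $R^n$ that satisfy (a)–(c) with $\tau\max\{1,L\}\le\kappa$ and whose critical cones all have dimension at most $d$. Let $\chi^*(n,d,\kappa)$ be the infimum of those $\chi>0$ for which some method, reporting a point $x(N)$ after $N$ evaluations, achieves
$$\limsup_{N\to\infty}\operatorname{dist}(x(N),K^*)^{1/N}\le e^{-1/\chi}$$
almost surely on each of these problems.

**Corollary 4.1** *There is an absolute constant $c>0$ such that, for $1\le d\le n$ and $\kappa\ge144$,*
$$c\min\left\{d,\frac{\kappa^2}{\ln^2\kappa}\right\}\le\chi^*(n,d,\kappa)\le\min\{10(d+1),\,360\kappa^2\}.$$
*If moreover $\kappa\ge40\sqrt d\log_2(12d)$, then $d/5\le\chi^*(n,d,\kappa)\le10(d+1)$.*

*Proof* The upper bounds follow from Theorem 3.2. Let $m\le d$ satisfy $40\sqrt m\log_2(12m)\le\kappa$. The problems with $K=R^m\times\{0\}$ and $F=(F_\sigma,0)$ belong to the class. Any method can be made to evaluate $F$ at its reported points as well, which doubles the number of evaluations. Theorem 4.1 then gives $\chi^*\ge m/\ln81\ge m/5$.

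For the second assertion take $m=d$. For the first take
$$m=\max\bigl\{1,\min\{d,\lfloor\kappa^2/(80\log_2\kappa)^2\rfloor\}\bigr\}.$$
This choice is admissible because $40\log_212<144$ and $12m\le\kappa^2$. □

## 5 Conclusion

For Lipschitz pseudomonotone variational inequalities with a local error bound, the best worst-case asymptotic rate per evaluation is governed by the smaller of the critical dimension and the squared condition number, up to a logarithmic factor. In particular, the accelerated bound $\chi=O(\kappa)$ for monotone problems does not extend to this class. Algorithm 2.1 attains (1.2) without knowing any problem constant, and it remains R-linearly convergent under Hölder hypotheses.

Two limitations remain. When $d$ is much larger than $\kappa^2/\log^2\kappa$, the upper and lower bounds differ by a factor of order at most $\log^2\kappa$, and we have not closed this gap. Also, exact centroids are expensive and the constant $C$ in Theorem 3.2 may grow rapidly with $n$, so we make no claim about running time or practical performance.
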